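# In-context Learning as Bayesian Inference with a Vanishing Distinguishability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Raghunathan, Liang and Ma explain in-context learning as Bayesian inference in a mixture of hidden Markov models (HMMs). Their main theorem requires each example to separate the prompt concept from every other concept by a constant KL divergence, which pays for the unnatural boundary between examples. We show that for examples of length $k$ and HMMs with $m$ states, a separation of order $m/k$ suffices, and that this order is optimal. With no separation at all, the limiting excess risk is $O(1/k)$ for finite concept families, which is also optimal in $k$. For arbitrary families it is $k^{-1+o(1)}$ on average over the number of examples. The earlier rate was $k^{-1/2}$, under additional hypotheses. The competing concepts need not be mixing or identifiable. The main tool is a leverage score inequality, which shows that an HMM with few states cannot concentrate its deviations from the prompt concept at the boundaries between examples.

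## 1 Introduction

A language model (LM) shown a few solved examples of a task can often solve the next one without any change to its weights (Brown et al., 2020). Xie et al. (2022) proposed an explanation. If each pretraining document comes from an HMM indexed by a latent concept, then next-token prediction involves a posterior over concepts, and a prompt can steer this posterior toward the concept that generated its examples.

A prompt, however, is not a sample from any of these HMMs. Every $k$ tokens, a delimiter is forced and the hidden state restarts. A wrong concept may win because it explains these boundaries better. Xie et al. bound this advantage by a constant per example, and assume that every wrong concept loses more than that constant inside the example. The finite-sample theory of Wies et al. (2023) has a constant threshold of the same kind.

In this paper, we determine the order of the threshold, which is $m/k$. For concepts that differ by a divergence $D$ per token, this reduces the required example length from order $1/D$ to order $\sqrt{m/D}$. We also bound the risk when the threshold is not met.

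| | Xie et al. (2022) | This paper |
|---|---|---|
| Separation needed per example | constant | $O(m/k)$, optimal |
| Limiting excess risk without separation | $O(k^{-1/2})$, given nondegenerate Fisher information or a random test length | $O(1/k)$ for finite families, optimal; $k^{-1+o(1)}$ on average for any family |

The main difficulty is that a competing concept is an arbitrary HMM. It can be periodic or have unbounded memory, so it may keep a clock and anticipate the delimiters. We prove that the number of states limits the benefit of any such strategy. As a complement, we construct a two-concept family in which a clock attains this limit.

## 2 In-context learning setting

We use the model of Xie et al. (2022).

**Pretraining distribution.** There is a set $\mathcal H$ of $m$ hidden states, a finite vocabulary, and a fixed emission matrix under which every token can be emitted. A concept $\theta\in\Theta$ consists of a transition matrix $T_\theta$ and a start distribution $\mu_\theta$. Write $p_{\theta,\nu}$ for the law of the tokens when the first hidden state has law $\nu$, and $p_\theta=p_{\theta,\mu_\theta}$. The pretraining distribution is $p=\int p_\theta\,d\pi(\theta)$ for a prior $\pi$.

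**Prompt distribution.** Fix a prompt concept $\theta^*$, a prompt start distribution $u$, and $k\ge2$. Examples $O_1,O_2,\dots$ are independent words of length $k$ with law $q=p_{\theta^*,u}$. The first $k-1$ tokens of an example are its input, and the last is its label. With $\#$ denoting the delimiter, the prompt is
$$S_n=[O_1,\#,O_2,\#,\dots,O_n,\#]$$
followed by the input $x$ of $O_{n+1}$.

**In-context predictor and task.** The predictor is $f_n(x)=\arg\max_y p(y\mid S_n,x)$. Its excess 0-1 risk, averaged over the prompt, is
$$\mathrm{Exc}(f_n)=\mathbb E\big[\max_y q(y\mid x)-q(f_n(x)\mid x)\big].$$
The margin $\Delta(x)$ is the difference between the two largest values of $q(\cdot\mid x)$.

### 2.1 Assumptions

**Assumption 1 (Delimiter states).** The states in a set $\mathcal D\subseteq\mathcal H$ always emit $\#$, and no other state emits it.

**Assumption 2 (Regularity of the prompt concept).** $T_{\theta^*}$ has a positive stationary distribution $\lambda$, and for some $b\ge2$ and all $h$, entrywise,
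$$\lambda/b\le T_{\theta^*}(h,\cdot)\le b\lambda,\qquad \lambda/b\le\mu_{\theta^*}\le b\lambda,\qquad u\le b\lambda,\qquad\lambda(\mathcal D)\ge1/b.$$

**Assumption 3 (Well-specification).** $\theta^*$ lies in the support of $\pi$.

These follow from Assumptions 1, 4 and 5 of Xie et al. One can take $b=\max\{2,1/c_5,1/c_8\}$, where $c_5$ and $c_8$ are their lower bounds on the transition and start probabilities of $\theta^*$. We do not need their Assumptions 2 and 3.

Put $\rho=1-b^{-2}$. Throughout, $C$ and $c$ are positive constants that depend only on $b$ and may change between lines. A subscript $\alpha$ indicates additional dependence on $\alpha$.

## 3 Theoretical analysis

### 3.1 High-level approach

We cut the prompt into windows of $k+1$ tokens, each centered at a boundary between examples. Let $L$ be the likelihood ratio of a concept $\theta$ to $\theta^*$ on one window. Our main estimate, Lemma 3, is that for every history,
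$$\mathbb E\sqrt L\ \le\ 1-\tfrac14\mathcal E+Cm/k,\tag{1}$$
where $\mathcal E$ is a weighted sum of squared Hellinger distances between the next-token predictions of the two concepts. Without prompt mismatch, such an inequality holds with no last term. The mismatch therefore costs only $O(m/k)$ per example. Our upper bounds follow by iterating this estimate and its versions for other powers of $L$.

### 3.2 Heuristic derivation

The following calculation explains the order $m/k$. It is not used in the proofs.

Suppose $\theta$ raises the probability of $\#$ by $\delta$ at each forced delimiter. It then gains about $\delta$ per example. With $m$ states, it should be unable to single out fewer than about $k/m$ positions per example. It must make the same change at all of them, losing about $\delta^2$ at each. Its net gain is about
$$\delta-(k/m)\delta^2\le m/(4k).$$
The same budget limits its error on the label. An error of size $\delta'$ there must also be repeated at about $k/m$ positions, so $(k/m)\delta'^2\lesssim m/k$ and $\delta'\lesssim m/k$.

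### 3.3 Formal results

Assumptions 1–3 are in force throughout.

#### 3.3.1 In-context learning under weak distinguishability

Define
$$KL_j(\theta,\nu)=\mathbb E_{O\sim q}\,KL\big(q(\cdot\mid O[1{:}j{-}1])\,\big\|\,p_{\theta,\nu}(\cdot\mid O[1{:}j{-}1])\big),$$
with value $+\infty$ if $p_{\theta,\nu}$ rules out a prefix that $q$ allows. After a delimiter, the law of the next hidden state under $\theta$ lies in $\mathcal N_\theta=\mathrm{conv}\{T_\theta(h,\cdot):h\in\mathcal D\}$. The signal against $\theta$ is $G(\theta)=\max_{1\le i\le k}G_i(\theta)$, where
$$G_i(\theta)=\inf_{\nu\in\mathcal N_\theta}\sum_{j=i}^kKL_j(\theta,\nu)-\sup_{\nu\in\mathcal N_{\theta^*}}\sum_{j=i}^kKL_j(\theta^*,\nu).$$

**Condition 1 (Weak distinguishability).** For some finite $\Gamma\ge C_0\,m/k$, every $\theta\ne\theta^*$ has $G(\theta)\ge\Gamma$.

Here $C_0=C_0(b)$ is the constant from Appendix D. For comparison, Xie et al. require $\sum_jKL_j(\theta,\mu_\theta)>\epsilon_{\rm start}+\epsilon_{\rm delim}$, with a right side independent of $k$. We use $\mathcal N_\theta$ in place of $\mu_\theta$ because every example after the first follows a delimiter. Suppose there is one delimiter state, and documents and examples both start as if they followed it. Then $G_1(\theta)$ is exactly their left side. In general, the subtracted term in $G_i$ is $O(k^{-2})$ once $i\ge b^2\log k$, by Proposition 1 and $KL\le\chi^2$.

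Even the true concept does not know that the test example starts from $u$. The effect on the label is
$$\sigma=\max_{x:\,q(x)>0}\ \max_{\nu\in\mathcal N_{\theta^*}}TV\big(p_{\theta^*,\nu}(\cdot\mid x),\,q(\cdot\mid x)\big)\le b^2\rho^{k-2},$$
where the inequality is again Proposition 1.

**Theorem 1.** *Suppose $\pi(\theta^*)>0$ and Condition 1 holds. Then almost surely*
$$\limsup_{n\to\infty}\frac1n\log\max_x\pi(\theta\ne\theta^*\mid S_n,x)\le-c\,\Gamma,$$
*and $f_n(x)=\arg\max_yq(y\mid x)$ for all large $n$ and all inputs with $\Delta(x)>2\sigma$. Moreover, $\limsup_n\mathrm{Exc}(f_n)\le2\sigma$. If every margin exceeds $2\sigma$, then $\mathrm{Exc}(f_n)\to0$.*

The family $\Theta$ may be infinite. For short examples, a constant threshold can be smaller than $C_0m/k$, and the proof allows either one (end of Appendix D).

The exponentially small margin requirement replaces Assumption 3 of Xie et al., which bounds the TV distance between start distributions by $\Delta/4$. Some replacement is necessary. Appendix G shows that their assumption, as stated, does not ensure the optimal label.

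#### 3.3.2 Non-distinguishable case

We now drop Condition 1. Let
$$N=\min\{|\Theta|,(mk^3)^{m^2}\},\qquad \pi_k=\pi\{\theta:\ T_\theta\ge e^{-1/k^2}T_{\theta^*},\ \mu_\theta\ge e^{-1/k^2}\mu_{\theta^*}\}.$$
The set defining $\pi_k$ is a neighborhood of $\theta^*$, so $\pi_k>0$.

**Theorem 2.** *The following hold for every $n\ge1$.*

*(a) For any family $\Theta$ and any $\alpha\in(0,1/2]$,*
$$\frac1n\sum_{i=0}^{n-1}\mathrm{Exc}(f_i)\le C_\alpha N^\alpha\left(\frac mk+\frac{\log(2N/\pi_k)}n\right).$$

*(b) If $\Theta$ is finite and $M=m|\Theta|$, then*
$$\mathrm{Exc}(f_n)\le CM\left(\frac mk+\frac{\log(2nM/\pi(\theta^*))}n\right).$$

For $\varepsilon\in(0,1)$, take $\alpha=\varepsilon/(3m^2)$ in (a). As $n\to\infty$, the average excess risk is then at most $C(b,m,\varepsilon)\,k^{-1+\varepsilon}$ for every prior. This also bounds $\lim_n\mathrm{Exc}(f_n)$ whenever that limit exists.

Theorems 2 and 3 of Xie et al. bound this limit by $g^{-1}(O(1/k))$. Their calibration function satisfies $g(\delta)\sim\delta^2/2$ as $\delta\to0$, so those bounds have order $k^{-1/2}$. The first needs nondegenerate Fisher information. The second needs test examples of random length, and removing that mismatch was left open. Theorem 2 needs neither hypothesis.

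## 4 A matching construction

The next result turns the clock of Section 3.2 into a lower bound.

**Theorem 3.** *Let $k\ge2$, let $d$ divide $k+1$, and put $m=3d$. There is a family $\{\theta^*,\theta\}$ on $m$ states that satisfies Assumptions 1–3 with $b=5$, has $\sigma=0$ and positive margins, and for which*
$$G(\theta)\ge\frac m{900(k+1)},\qquad \pi(\theta^*\mid S_n)\to0\ \text{ a.s.},\qquad\lim_{n\to\infty}\mathrm{Exc}(f_n)=\frac m{30(k+1)}.$$

Taking $d=1$ shows that the order $1/k$ in Condition 1 and in Theorem 2(b) is optimal for every $k$. Taking larger $d$ shows that $m/k$ is jointly optimal in Condition 1, and in Theorem 2(a) for families of bounded size. Taking $d=k+1$ shows that long examples alone do not ensure small risk when the concepts have enough states to count to $k$.

## 5 Discussion and related work

**Bayesian accounts of in-context learning.** The model and the strategy of comparing likelihoods with $\theta^*$ are due to Xie et al. (2022). The closest later result is that of Wies et al. (2023), who allow non-HMM components and imperfect pretraining and give sample complexity bounds. Their Lemma 1 requires a KL separation above a constant determined by their approximate-independence and token-probability bounds. Our smaller threshold uses the finite state space, which they do not assume.

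Jiang (2023) treats conditionally independent demonstrations, and Jiao et al. (2026) model delimiters in place of strict independence. Y. Zhang et al. (2023) prove $O(1/n)$ log-loss regret in a model that omits delimiters. Hahn and Goyal (2023) give description-length bounds for compositional grammars. Lin and Lee (2024) and Wakayama and Suzuki (2025) study pretraining on sequences of examples. We know of no earlier result in which the threshold needed to overcome a fixed boundary mismatch vanishes with $k$.

**Misspecified HMMs.** Shalizi (2009) and Douc and Moulines (2012) show, under regularity conditions, that posteriors and maximum likelihood estimates approach the minimizers of a divergence rate. Our question is how far the selected concepts can be from $\theta^*$. Sharan et al. (2018) bound time-averaged prediction error for HMMs without mixing. We need control at two prescribed positions, the label and the delimiter.

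**Origins of the techniques.** Combining a dimension bound with translation invariance is a known way to prove pointwise inequalities for exponential sums (Borwein and Erdélyi, 2006; Chen and Price, 2019; Erdélyi et al., 2020). Lemma 2 adapts this idea to HMM predictions, where translation invariance holds only in distribution. Proposition 1 is standard filter forgetting (Douc et al., 2004). Summing fractional powers of likelihoods over cells follows Walker (2004) and T. Zhang (2006).

**Limitations.** The constants grow with $b$ and are not optimized, so the improvement concerns examples that are long relative to $m$ and $b$. For infinite families, Theorem 2 averages over the number of examples and loses a factor $k^\varepsilon$. We do not claim that its dependence on $n$ or $|\Theta|$ is optimal. As in Xie et al., the LM is assumed to match the pretraining distribution exactly.

## 6 Conclusion

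In a mixture of $m$-state HMMs, the boundaries between examples of length $k$ give a wrong concept an advantage of order at most $m/k$ per example, and a clock attains this order. This determines the order of the distinguishability threshold, and the exponent of $k$ in the risk when the threshold is not met.

## A Framework details

**Balanced distributions.** Call $\nu$ *balanced* if $\lambda/b\le\nu\le b\lambda$. Write $P_\nu=p_{\theta^*,\nu}$, and let $\bar P=P_\lambda$ be the stationary law. Every word has positive $\bar P$-probability, and $\bar P/b\le P_\nu\le b\bar P$ for balanced $\nu$. Under $\theta^*$, the law of the next hidden state after any nonempty word is a mixture of rows of $T_{\theta^*}$, so it is balanced.

**Windows.** Put $K=k+1$, $a=\lfloor k/2\rfloor$ and $t_0=k-a$. Window $i\ge1$ consists of the last $t_0$ tokens of $O_i$, the following delimiter, and the first $a$ tokens of $O_{i+1}$. It has length $K$, and the label of $O_i$ is at position $t_0$. Its *past* $z_i$ consists of all earlier tokens.

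Given a past, let $Q$ be the law of the window $o_{1:K}$ under the prompt distribution, and let $P^*$ be its law under $p_{\theta^*}$. Let $q_s$ and $p_s$ be the corresponding conditional laws of $o_s$ given $o_{1:s-1}$.

## B Propositions for Theorem 1

**Proposition 1.** *Let $\nu\le b\lambda$, let $\nu'$ be balanced, and let $x$ be a word of length $j\ge0$ with $P_\nu(x)>0$. Then for every token $o$,*
$$|P_\nu(o\mid x)-P_{\nu'}(o\mid x)|\le b^2\rho^{j-1}P_{\nu'}(o\mid x).$$

*Proof.* For $j=0$, use $0\le P_\nu\le b^2P_{\nu'}$. For $j\ge1$, the hidden states $h_1,\dots,h_j$ given $x$ form a Markov chain. Its $i$-th kernel is proportional to $T_{\theta^*}(h,h')g_i(h')$, where $g_i(h')$ is the probability of $x_{i+1:j}$ given $h_{i+1}=h'$. This kernel does not depend on the start distribution. Each of its rows dominates $b^{-2}$ times the probability vector proportional to $\lambda g_i$. Hence the two conditional laws of $h_j$ are within $\rho^{j-1}$ in TV.

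Given $h_j$, the probability that the next token is $o$ lies in $[\bar P(o)/b,\,b\bar P(o)]$. The left side is therefore at most $\rho^{j-1}b\bar P(o)\le b^2\rho^{j-1}P_{\nu'}(o\mid x)$. ∎

**Proposition 2.** *Put $\eta_s=3b^2\rho^{|s-t_0|}$ and $B=b^6$. For every past:*

1. *$|q_s(o)-p_s(o)|\le\eta_sp_s(o)$ for all $s$ and $o$, $Q$-almost surely.*
2. *For every prefix $x$ with $Q(x)>0$, we have $Q(\cdot\mid x)\le BP^*(\cdot\mid x)$ on the rest of the window.*
3. *On the first $t_0$ tokens, $P^*\le b^2Q$.*

*Proof.* Within an example, $q_s$ and $p_s$ are predictions of $\theta^*$ started from $u$ and from a balanced law, respectively. Proposition 1 applies with $j=a+s-1$ if $s\le t_0$, and with $j=s-t_0-2$ if $s\ge t_0+2$. In both cases $j-1\ge|s-t_0|-3$, and $\rho^{-3}\le3$. At $s=t_0+1$, we have $q_s(\#)=1$ and $p_s(\#)\ge\lambda(\mathcal D)/b\ge b^{-2}$. This proves the first claim.

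For the second, the rest of the current example, the delimiter, and the start of the next example each contribute a ratio of at most $b^2$. For the third, both laws start the window from a balanced distribution. ∎

Note that $\sum_s\eta_s\le C$ and $\sum_s\eta_s^2\le C$.

**Proposition 3.** *Let $\psi_1,\dots,\psi_J$ be seminorms on $\mathbb R^m$. Let $\ell_j=\sup_v\psi_j(v)^2/\sum_i\psi_i(v)^2$, with $0/0=0$. Then $\sum_j\ell_j\le m$.*

*Proof.* Fix any $v_1,\dots,v_J$. By Hahn–Banach, there are vectors $a_j$ with $|a_j^\top v|\le\psi_j(v)$ for all $v$ and $a_j^\top v_j=\psi_j(v_j)$. Let $\Sigma=\sum_ia_ia_i^\top$, with pseudoinverse $\Sigma^+$. By Cauchy–Schwarz,
$$\psi_j(v_j)^2\le(a_j^\top\Sigma^+a_j)(v_j^\top\Sigma v_j)\le(a_j^\top\Sigma^+a_j)\sum_i\psi_i(v_j)^2.$$
Since $\sum_ja_j^\top\Sigma^+a_j=\operatorname{rank}\Sigma\le m$, the ratios at $v_1,\dots,v_J$ sum to at most $m$. Now take suprema. ∎

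An *$\epsilon$-cell* is a measurable set $\Omega\subseteq\Theta$ within which corresponding rows of the transition matrices differ by at most $\epsilon$ in TV. Gridding the entries partitions any family into at most $\lceil m/\epsilon\rceil^{m^2}$ such cells.

**Proposition 4.** *Fix $\theta_\Omega$ in an $\epsilon$-cell $\Omega$. Condition $p$ on a nonempty prefix and on $\theta\in\Omega$. The law of the next $t$ tokens is then within $t\epsilon$ in TV of $p_{\theta_\Omega,\nu}$ for some $\nu$.*

*Proof.* Draw the concept $\theta$ and the last hidden state $h$ from their posterior. Couple $t$ transitions from $h$ under $T_\theta$ and $T_{\theta_\Omega}$. The coupling fails with probability at most $t\epsilon$. Take $\nu=\mathbb E\,T_{\theta_\Omega}(h,\cdot)$. ∎

## C The likelihood ratio on one window

Fix a past, any concept $\theta$, and any distribution $\nu$. Let $R=p_{\theta,\nu}$ on the window, with next-token laws $r_s$. After a prefix of $R$-probability zero, set $r_s=p_s$. Define
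$$L_s=\frac{R(o_{1:s})}{P^*(o_{1:s})},\qquad U=\max_{0\le s\le K}L_s,$$
$$d_s=TV(r_s,p_s),\qquad H_s=\sum_o\big(\sqrt{r_s(o)}-\sqrt{p_s(o)}\big)^2.$$
Then $L_0=1$ and $d_s^2\le H_s$. Fix $\alpha\in(0,1/2]$ and put
$$\beta=1-\alpha,\qquad V=\sum_{s=1}^KL_{s-1}^\beta H_s,\qquad\mathcal E=\mathbb EV.$$
Expectations in this appendix are under $Q$. Let $\tau$ be the first $s\le K$ with $L_s\notin[1/4,4]$, and let $\tau=\infty$ if there is none.

The first lemma controls large movements of the likelihood ratio.

**Lemma 1.** *For all $s\le K$ and $y\ge4$,*
$$\mathbb E[1+L_s;\ \tau\le K]\le C\mathcal E,\qquad Q(U>y)\le C\mathcal E/y.$$

*Proof.* Let $\xi_s=\sqrt{r_s(o_s)/p_s(o_s)}-1$. Under $p_s$, it has mean $-H_s/2$ and second moment $H_s$. By Proposition 2, under $q_s$ it has mean $-H_s/2+e_s$ with $|e_s|\le\eta_s\sqrt{H_s}$, and second moment at most $BH_s$.

Since $\sqrt{L_s}-\sqrt{L_{s-1}}=\sqrt{L_{s-1}}\,\xi_s$, we can write
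$$\sqrt{L_{\tau\wedge K}}=1+Y-A,\qquad A=\tfrac12\sum_{s\le\tau\wedge K}\sqrt{L_{s-1}}\,H_s\ge0.$$
Here $Y$ is the sum of $\sum_{s\le\tau\wedge K}\sqrt{L_{s-1}}\,e_s$ and the stopped martingale of centered increments.

For $s\le\tau$ we have $L_{s-1}\in[1/4,4]$, so $\mathbb E\sum_{s\le\tau\wedge K}H_s\le4\mathcal E$. Thus $\mathbb EA\le4\mathcal E$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\mathbb EY^2\le32\Big(B+\sum_s\eta_s^2\Big)\mathcal E.$$

If $L_\tau>4$, then $Y\ge\sqrt{L_\tau}/2$, so $1+L_\tau\le8Y^2$. If $L_\tau<1/4$, then $A>1/4$ or $|Y|>1/4$, so $1+L_\tau\le8A+32Y^2$. Hence
$$\mathbb E[1+L_\tau;\ \tau\le K]\le C\mathcal E.$$

Under $P^*$, the sequence $L_s$ is a nonnegative martingale. Condition on the tokens up to $\tau\le K$ and apply Proposition 2(2). For $s\ge\tau$, the conditional mean of $L_s$ is at most $BL_\tau$. By the maximal inequality, the conditional probability of $U>y$ is at most $BL_\tau/y$. Since $L_s\le4$ for $s<\tau$, both claims follow. ∎

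Let $J=\lfloor k/8\rfloor$. Call a position $t$ *central* if $k\ge8$ and $|t-t_0|\le J$. The sum of $\eta_s$ over noncentral positions is at most $C/k$.

The next lemma says that a deviation at a central position must usually be accompanied by deviations elsewhere.

**Lemma 2.** *For each central $t$, there is a random variable $\ell\in[0,1]$ with $\mathbb E\ell\le Cm/k$ such that*
$$L_{t-1}d_t\le C\Big(\ell\sum_{s=1}^KL_{s-1}^2d_s^2\Big)^{1/2}+\frac{CU}k.$$

*Proof.* For $v\in\mathbb R^m$, let $R_v=\sum_hv_h\,p_{\theta,h}$, where $p_{\theta,h}$ starts in state $h$. For a word $w$ of length $2J$ and $1\le i\le J$, put $x_i=w_{1:J+i-1}$ and define the seminorm
$$\psi_i^w(v)=\frac1{2\bar P(x_i)}\sum_o\big|R_v(x_io)-R_v(x_i)\bar P(o\mid x_i)\big|.$$
Let $\ell_i(w)$ be the scores from Proposition 3. They sum to at most $m$ for every $w$. So there is a deterministic index $j$ with $\mathbb E_{w\sim\bar P}\,\ell_j(w)\le m/J$.

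We position the word so that this index corresponds to $t$. Set
$$s_0=t-J-j,\qquad w=o_{s_0+1:s_0+2J},\qquad\ell=\ell_j(w).$$
Because $t$ is central, $w$ lies inside the window. Its law under $P^*$ is at most $b\bar P$, so its law under $Q$ is at most $bB\bar P$. Thus $\mathbb E\ell\le bBm/J\le Cm/k$.

Now evaluate the seminorms at
$$v_h=R(o_{1:s_0},\,h_{s_0+1}=h)\,/\,P^*(o_{1:s_0}).$$
For $s=s_0+J+i$, we have $R_v(x_i)=L_{s-1}P^*(x_i\mid o_{1:s_0})$ and $R_v(x_io)=R_v(x_i)r_s(o)$. Therefore
$$\psi_i^w(v)=\frac{P^*(x_i\mid o_{1:s_0})}{\bar P(x_i)}\,L_{s-1}\bar d_s,\qquad\text{where }\ \bar d_s=TV\big(r_s,\bar P(\cdot\mid x_i)\big).$$
The fraction lies in $[1/b,b]$. By the definition of $\ell_j$,
$$L_{t-1}\bar d_t\le b^2\Big(\ell\sum_{s=s_0+J+1}^{s_0+2J}L_{s-1}^2\bar d_s^{\,2}\Big)^{1/2}.$$
Each $x_i$ has length at least $J$, so Proposition 1 gives $|\bar d_s-d_s|\le b^2\rho^{J-1}$. Replacing $\bar d$ by $d$ on both sides costs at most $Ub^2\rho^{J-1}(1+b^2\sqrt J)\le CU/k$. ∎

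**Lemma 3.** *We have*
$$\sum_s\eta_s\,\mathbb E[(1+L_{s-1})d_s]\le C(\mathcal E+m/k),\tag{2}$$
$$\mathbb EL_K^\beta\le1-\tfrac\alpha2\mathcal E+C_\alpha m/k.\tag{3}$$

*Proof.* Since $\mathbb EL_s\le B$, noncentral positions contribute at most $C/k$ to (2). Fix a central $t$. The event $\tau\le K$ contributes at most $C\mathcal E$ to $\mathbb E[(1+L_{t-1})d_t]$, by Lemma 1. On $\tau=\infty$, Lemma 2 gives
$$(1+L_{t-1})d_t\le C(\sqrt{\ell V}+1/k)\le C(V+\ell+1/k).$$
Taking expectations and summing proves (2).

For (3), the weighted AM–GM inequality $y^\beta\le(1-2\alpha)y+2\alpha\sqrt y$ gives $\sum_op_s(r_s/p_s)^\beta\le1-\alpha H_s$. Since $|y^\beta-1|\le|y-1|$, Proposition 2(1) then gives
$$\sum_oq_s(r_s/p_s)^\beta\le1-\alpha H_s+2\eta_sd_s.$$
Multiply by $L_{s-1}^\beta$, take expectations, and telescope:
$$\mathbb EL_K^\beta\le1-\alpha\mathcal E+2\sum_s\eta_s\,\mathbb E[L_{s-1}^\beta d_s].\tag{4}$$

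Noncentral positions again contribute at most $C/k$. For a central $t$ and a number $F\ge4$, we bound $\mathbb E[L_{t-1}^\beta d_t]$ on three events that cover all outcomes.

- On $U>F$, integrating the tail bound of Lemma 1 gives $\mathbb E[U^\beta;\,U>F]\le C\alpha^{-1}F^{-\alpha}\mathcal E$.
- On $L_{t-1}<1/F$, we have $\tau\le K$. The contribution is at most $F^{-\beta}Q(\tau\le K)\le CF^{-\alpha}\mathcal E$.
- On $U\le F$ and $L_{t-1}\ge1/F$, we have $L_{t-1}^\beta\le FL_{t-1}$ and $\sum_sL_{s-1}^2d_s^2\le F^2V$. Lemma 2 gives
$$L_{t-1}^\beta d_t\le CF^2(\sqrt{\ell V}+1/k)\le V/F+CF^5(\ell+1/k).$$

The last term of (4) is therefore at most $C\alpha^{-1}F^{-\alpha}\mathcal E+CF^5m/k$. Choose $F=F(b,\alpha)$ so that the coefficient of $\mathcal E$ is at most $\alpha/2$. ∎

## D Proof of Theorem 1

**Step 1: each wrong concept has negative drift.** Use Appendix C with $\alpha=1/2$. We claim that for every $\theta\ne\theta^*$, every $\nu$, and every past, the likelihood ratio $L$ of $p_{\theta,\nu}$ on *two* consecutive windows satisfies
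$$\mathbb E\log L\le-\gamma,\qquad\gamma=c\,\Gamma.\tag{5}$$
This is immediate if $L=0$ with positive probability, so assume otherwise.

On one window, $\mathbb E\log L_K=\sum_s\mathbb E\Lambda_s$, where
$$\Lambda_s=\sum_oq_s\log\frac{r_s}{p_s}=KL(q_s\|p_s)-KL(q_s\|r_s).$$
From $\log y\le y-1$ we also have $\Lambda_s\le\sum_o(q_s-p_s)(r_s/p_s-1)\le2\eta_sd_s$. So by (2), there is $C_1=C_1(b)$ such that for any set $I$ of positions,
$$\mathbb E\log L_K\le\sum_{s\in I}\mathbb E\Lambda_s+C_1(\mathcal E+m/k).$$
On the other hand, (3) gives
$$\mathbb E\log L_K\le2(\mathbb E\sqrt{L_K}-1)\le-\mathcal E/2+Cm/k.$$
Adding $2C_1$ times this inequality to the previous one cancels $\mathcal E$:
$$(1+2C_1)\,\mathbb E\log L_K\le\sum_{s\in I}\mathbb E\Lambda_s+C_2m/k,\tag{6}$$
where $C_2=C_2(b)$.

Two consecutive windows contain one complete example. Choose $i$ with $G_i(\theta)\ge\Gamma$. Apply (6) to the first window, and conditionally to the second. In each, let $I$ be the positions occupied by tokens $i,\dots,k$ of the complete example.

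Given all tokens before it, this example has law $q$. By Assumption 1, the two concepts assign its first hidden state laws in $\mathcal N_\theta$ and $\mathcal N_{\theta^*}$. The selected terms $\mathbb E\Lambda_s$ therefore sum to at most $-G_i(\theta)$. Hence
$$(1+2C_1)\,\mathbb E\log L\le-\Gamma+2C_2m/k.$$
Taking $C_0=4C_2$ proves (5).

**Step 2: uniformity over concepts.** Choose $\kappa>0$ below all nonzero conditional prompt probabilities of two windows, and below all conditional $p_{\theta^*}$-probabilities of words of length at most $3K$. This can be done uniformly in the past, since the former take finitely many values and the latter are at least $\bar P/b$. In particular, $L\le1/\kappa$.

There is $\zeta\in(0,1/4)$ such that, uniformly in $\theta\neq\theta^*$, $\nu$ and the past,
$$\mathbb E\log(L+\zeta)\le-\gamma/2.\tag{7}$$
Indeed, if $L\ge\sqrt\zeta$ almost surely, the left side is at most $-\gamma+\sqrt\zeta$. Otherwise it is at most $\kappa\log(2\sqrt\zeta)+\log(1+1/\kappa)$. Both bounds are at most $-\gamma/2$ for small $\zeta$.

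Partition $\Theta\setminus\{\theta^*\}$ into finitely many $\kappa\zeta/(2K)$-cells, and set
$$Z_i^\Omega=\int_\Omega\frac{p_\theta(z_i)}{p_{\theta^*}(z_i)}\,d\pi(\theta).\tag{8}$$
By Proposition 4, $Z_{i+2}^\Omega\le Z_i^\Omega(L+\zeta)$, where $L$ is the two-window ratio of some $p_{\theta_\Omega,\nu}$ and $\nu$ is determined by $z_i$. If $Z_i^\Omega=0$, any $\nu$ will do. The variables $\log(L+\zeta)$ are uniformly bounded and satisfy (7) conditionally on $z_i$. Azuma's inequality and Borel–Cantelli give, almost surely along odd $i$,
$$\limsup_i\ i^{-1}\log Z_i^\Omega\le-\gamma/4.$$

For $n\ge2$, the word $[S_n,x]$ extends $z_i$ by at most $3K$ tokens, where $i$ is the odd element of $\{n-1,n\}$. Therefore
$$\pi(\theta\ne\theta^*\mid S_n,x)\le\frac{\sum_\Omega Z_i^\Omega}{\kappa\,\pi(\theta^*)}.$$
This proves the first assertion.

**Step 3: prediction.** For $n\ge1$, we have $p_{\theta^*}(\cdot\mid S_n,x)=p_{\theta^*,\nu}(\cdot\mid x)$ for some $\nu\in\mathcal N_{\theta^*}$. So almost surely
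$$TV\big(p(\cdot\mid S_n,x),q(\cdot\mid x)\big)\le\sigma+o(1).$$
Since $f_n(x)$ maximizes $p(\cdot\mid S_n,x)$,
$$\max_yq(y\mid x)-q(f_n(x)\mid x)\le2\,TV\big(p(\cdot\mid S_n,x),q(\cdot\mid x)\big).\tag{9}$$
The remaining assertions follow from (9) and bounded convergence. ∎

**Remark (constant thresholds).** Suppose, as Xie et al. do, that transitions into delimiter states have probability below $c_2$ under wrong concepts and above $c_1$ under $\theta^*$. Then an example and its following delimiter have expected log-likelihood ratio at most $-G_1(\theta)+\log(c_2/c_1)$, for every start in $\mathcal N_\theta$. Step 2 applies to these segments too, because after a delimiter Proposition 4 produces $\nu\in\mathcal N_{\theta_\Omega}$. Thus any of the concepts may satisfy $G_1(\theta)\ge\log(c_2/c_1)+\gamma'$, for a fixed $\gamma'>0$, in place of Condition 1. Only the exponent in Theorem 1 changes.

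## E Non-distinguishable case

To pass from single concepts to mixtures, we use a convex measure of error. For any law $R$ on a window, define
$$\mathrm{err}(R)=\sum_{x,y}\big|R(xy)-R(x)Q(y\mid x)\big|+\sum_x\Big(\frac{Q(x)}{4B}-R(x)\Big)_+,$$
where $x$ ranges over words of length $t_0-1$ and $y$ over tokens. This function is convex, at most $3$, and $3$-Lipschitz in the $\ell_1$ norm. As a function of $R$, it depends on the past only through the last $a$ tokens.

**Lemma 4.** *Let $R_i=p(\cdot\mid z_i)$ be the pretraining law of window $i$. Then*
$$\mathrm{Exc}(f_{i-1})\le16B\,\mathbb E\,\mathrm{err}(R_i).\tag{10}$$
*Also, for every past and every $R$ within $2/k^2$ in TV of some $p_{\theta,\nu}$,*
$$\mathbb E_Q(R/P^*)^\beta\le1-c_\alpha\,\mathrm{err}(R)+C_\alpha m/k.\tag{11}$$

*Proof.* If $R(x)\ge Q(x)/(8B)$, then
$$Q(x)\,TV\big(R(\cdot\mid x),Q(\cdot\mid x)\big)\le4B\sum_y|R(xy)-R(x)Q(y\mid x)|,$$
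where the TV distance is between next-token laws. Otherwise $Q(x)\le8B\,(Q(x)/(4B)-R(x))$. Summing over $x$ and using (9) proves (10).

For (11), first let $R=p_{\theta,\nu}$. By Proposition 1 and Proposition 2(3), the first sum in $\mathrm{err}(R)$ is at most
$$2b^2\,\mathbb E_Q[L_{t_0-1}d_{t_0}]+b^2\rho^{k-2}.$$
A term in the second sum is nonzero only if $L_{t_0-1}<1/4$, so that sum is at most $Q(\tau\le K)$. Lemma 1 and (2) give $\mathrm{err}(R)\le C(\mathcal E+m/k)$. Substituting into (3) proves (11) in this case.

If $\|R-R'\|_1\le4/k^2$, the two errors differ by at most $12/k^2$. Also, since $\beta\ge1/2$,
$$\mathbb E_Q\big|(R/P^*)^\beta-(R'/P^*)^\beta\big|\le(B\|R-R'\|_1)^\beta\le4B/k.$$
Both changes are absorbed into $C_\alpha m/k$. ∎

### E.1 Proof of Theorem 2(a)

Partition $\Theta$ into at most $N$ cells with $\epsilon=k^{-3}$, and define $Z_i^\Omega$ by (8). Let $R_i^\Omega$ be the pretraining law of window $i$ given $z_i$ and $\theta\in\Omega$, omitting cells of zero posterior mass. Since $Kk^{-3}\le2/k^2$, Proposition 4 shows that (11) applies to $R_i^\Omega$.

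Let $w_\Omega$ be the posterior mass of $\Omega$ given $z_i$, so that $R_i=\sum_\Omega w_\Omega R_i^\Omega$. Put
$$\Phi_i=\sum_\Omega(Z_i^\Omega)^\beta,\qquad\tilde w_\Omega=\frac{(Z_i^\Omega)^\beta}{\Phi_i}=\frac{w_\Omega^\beta}{\sum_{\Omega'}w_{\Omega'}^\beta}\ge N^{-\alpha}w_\Omega.$$
We have $\Phi_{i+1}/\Phi_i=\sum_\Omega\tilde w_\Omega(R_i^\Omega/P^*)^\beta$. Using $\log y\le y-1$, then (11), then convexity of $\mathrm{err}$,
$$\mathbb E\Big[\log\frac{\Phi_{i+1}}{\Phi_i}\,\Big|\,z_i\Big]\le-c_\alpha N^{-\alpha}\,\mathrm{err}(R_i)+C_\alpha m/k.\tag{12}$$

It remains to bound the endpoints. Since $q\le b^2p_{\theta^*}$, we have $\mathbb E\sum_\Omega Z_1^\Omega\le b^2$. Together with $\Phi_1\le N^\alpha(\sum_\Omega Z_1^\Omega)^\beta$, this gives
$$\mathbb E\log\Phi_1\le\log N+2\log b.$$
The word $z_{n+1}$ has length at most $2nk$. Comparing hidden paths term by term, every concept in the set defining $\pi_k$ satisfies $p_\theta(z_{n+1})\ge e^{-2n/k}p_{\theta^*}(z_{n+1})$. Since $\Phi_{n+1}\ge(\sum_\Omega Z_{n+1}^\Omega)^\beta$,
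$$\log\Phi_{n+1}\ge\log\pi_k-2n/k.$$
Sum (12) over $i=1,\dots,n$, insert these two bounds, and apply (10). ∎

### E.2 Proof of Theorem 2(b)

We restart the predictor at a suitably chosen earlier example. For each of the $M$ pairs $\omega=(\theta,h)$, write $p_\omega=p_{\theta,h}$ and define
$$W_i^\omega=\frac{p_\omega(z_i)}{p_{\theta^*}(z_i)},\qquad e_i^\omega=\mathrm{err}\big(p_\omega(\cdot\mid z_i)\big),$$
with $e_i^\omega=0$ if $W_i^\omega=0$. By (11) with $\alpha=1/2$,
$$Y_i=\sqrt{W_i^\omega}\,\exp\Big(c\sum_{j<i}e_j^\omega-C(i-1)\frac mk\Big)$$
is a nonnegative supermartingale with $\mathbb EY_1\le b$. The maximal inequality gives $\mathbb E\log_+\sup_iY_i\le1+\log b$.

**Choosing the restart.** Let $A\ge1$ be a number fixed below. At the last index $i\le n+1$ with $W_i^\omega\ge e^{-A}$, if there is one,
$$c\sum_{j<i}e_j^\omega\le\log_+\sup_jY_j+A/2+Cnm/k.$$
Since $e_i^\omega\le3$, it follows that
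$$\mathbb E\sum_{i=1}^{n+1}e_i^\omega\,\mathbf 1\{W_i^\omega\ge e^{-A}\}\le C(A+nm/k).$$
Summing over $\omega$, we find a deterministic $i\le n+1$ with
$$\sum_\omega\mathbb E\big[e_i^\omega\,\mathbf 1\{W_i^\omega\ge e^{-A}\}\big]\le CM(A/n+m/k).\tag{13}$$

**Decomposing the predictor.** Write $z_{n+1}=[S,z']$ with $S=S_{n+1-i}$. Then $z'$ has the same law as $z_i$. Let $w_\omega$ be the posterior probability, given $z_{n+1}$, that the concept and the first hidden state of $z'$ equal $\omega$. By the Markov property,
$$R_{n+1}=\sum_\omega w_\omega\,p_\omega(\cdot\mid z').$$
Put $Z(S)=p(S)/p_{\theta^*}(S)$. Since $p(Sz')\ge\pi(\theta^*)\,p_{\theta^*}(S)\,p_{\theta^*}(z')/b^2$,
$$w_\omega\le\frac{b^2Z(S)}{\pi(\theta^*)}\cdot\frac{p_\omega(z')}{p_{\theta^*}(z')}.\tag{14}$$

**Discarding small weights.** For $1\le j\le n$, the word $S_j$ extends $z_j$ by part of one window. Using $p\le\sum_\omega p_\omega$, Proposition 2(2), and the supermartingales above,
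$$\mathbb E\sqrt{Z(S_j)}\le\sqrt B\sum_\omega\mathbb E\sqrt{W_j^\omega}\le Mb\sqrt B\,e^{Cnm/k}=:D_n.$$
The final bound also holds for the empty word $S_0$. So $Z(S)\le(nD_n)^2$ with probability at least $1-1/n$. Now fix
$$A=\log\frac{n^3Mb^2D_n^2}{\pi(\theta^*)}\le C\Big(\frac{nm}k+\log\frac{2nM}{\pi(\theta^*)}\Big),$$
which does not depend on $i$.

When $Z(S)\le(nD_n)^2$, (14) shows that the pairs with $p_\omega(z')/p_{\theta^*}(z')<e^{-A}$ have total weight at most $1/n$. Bound every other weight by $1$. Convexity, the bound $\mathrm{err}\le3$, and (13) give
$$\mathbb E\,\mathrm{err}(R_{n+1})\le6/n+CM(A/n+m/k).$$
Here we used that $z'$ contains the last $a$ tokens of $z_{n+1}$, so both define the same function $\mathrm{err}$. Applying (10) completes the proof. ∎

## F Proof of Theorem 3

**Construction.** The vocabulary is $\{0,1,\#\}$. The hidden states are $\mathbb Z_d\times\{0,1,\#\}$, and each state emits its second coordinate. We call the first coordinate the phase. The prior is uniform on two concepts. Put
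$$\delta=\frac d{20K}\le\frac1{20},\qquad v^*=\Big(\frac25+\delta,\ \frac25-\delta,\ \frac15\Big).$$
Let $u$, $\mu_{\theta^*}$ and every row of $T_{\theta^*}$ equal $\lambda(\phi,o)=v^*(o)/d$. Then $\theta^*$ generates independent tokens with law $v^*$. The assumptions hold with $b=5$, we have $\sigma=0$, and the optimal label is $0$ with margin $2\delta$.

For each phase $\phi$, define
$$v_\phi=v^*+x_\phi(-1,1,0)+y_\phi(-1,-1,2).$$
Here $x_{-1}=2\delta$ and $x_\phi=\delta/\sqrt d$ for other phases, while $y_0=\delta$ and $y_\phi=0$ for other phases. Every entry of $v_\phi$ is at least $1/5$.

The concept $\theta$ starts at a uniform phase, advances the phase by one at each step, and draws the second coordinate from $v_\phi$ at phase $\phi$. So $p_\theta$ is a uniform mixture of $d$ product measures. Call a component *aligned* if its phase equals the token position modulo $d$. Since $d\mid K$, the aligned component has phase $0$ at all forced delimiters and phase $-1$ at all labels.

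**The wrong concept wins.** By $KL\le\chi^2$,
$$\sum_\phi KL(v^*\|v_\phi)\le5\sum_\phi(2x_\phi^2+6y_\phi^2)\le80\delta^2.$$
On one example and its delimiter, the expected log-likelihood ratio of the aligned component to $\theta^*$ is therefore at least
$$\log(1+10\delta)-\frac Kd\cdot80\delta^2\ge5\delta-4\delta>0.$$
Every other component assigns probability $1/5$ to the forced delimiter, so its expected log-likelihood ratio is at most zero. By the strong law of large numbers, the posterior concentrates on the aligned component almost surely.

The predicted label distribution thus converges to $v_{-1}$, whose unique mode is $1$. Hence $\mathrm{Exc}(f_n)\to2\delta=m/(30K)$.

**The signal.** For $\nu\in\mathcal N_\theta$, the law $p_{\theta,\nu}$ is a mixture of the same product measures. Let $X$ be the number of $0$s minus the number of $1$s in an example. Then $\mathbb E_qX=2k\delta$. Under each $v_\phi$, one token contributes a value in $[-1,1]$ with mean at most $2\delta-2\delta/\sqrt d$. Applying Hoeffding's lemma to each component gives, for $t\ge0$,
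$$\log\mathbb E_{p_{\theta,\nu}}e^{tX}\le tk(2\delta-2\delta/\sqrt d)+kt^2/2.$$
Use $KL(q\|p_{\theta,\nu})\ge t\,\mathbb E_qX-\log\mathbb E_{p_{\theta,\nu}}e^{tX}$ with $t=2\delta/\sqrt d$. The subtracted term in $G_1$ is zero, so by the chain rule for KL,
$$G(\theta)\ge G_1(\theta)\ge\frac{2k\delta^2}d=\frac{km}{600K^2}\ge\frac m{900K}.\qquad∎$$

## G The margin requirement

Let $k=2$ and $\Theta=\{\theta^*\}$, with a uniform start distribution on four states. States 1 and 2 emit $\mathtt a$, state 3 emits $\mathtt y$, and state 4 emits $\#$. Set
$$T_{\theta^*}=\frac1{100}\begin{pmatrix}1&1&97&1\\1&1&1&97\\1&1&97&1\\1&3&95&1\end{pmatrix},\qquad u=\frac1{100}(4,0,95,1).$$
Every input has optimal label $\mathtt y$ with margin at least $0.91$. Also $TV(u,T_{\theta^*}(4,\cdot))=0.03<0.91/4$. So the assumptions of Xie et al. hold, and distinguishability is vacuous.

However, after a delimiter and the input $\mathtt a$, the pretraining posterior puts mass $3/4$ on state 2. It then predicts $\#$ with probability $0.73$, so $f_n(\mathtt a)=\#$ for every $n\ge1$.

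The cause is that conditioning on a rare input can magnify a small TV distance. The proof of their Lemma 1 omits this normalization. The quantity $\sigma$ in Theorem 1 measures the distance after conditioning.
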